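\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage{url}

\newcommand\dif{\mathrm{d}}
\newcommand\ee{\mathrm{e}}
\newcommand\BI{\mathrm{I}_0}
\newcommand\BK{\mathrm{K}_0}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimal Deterministic Investment under Decision-changing Imitation: A Short Proof of the General Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under decision-changing imitation, a retail investor tries to adjust a risky holding at the same rate as a leading expert. For exponential utility, constant market parameters and a positive interest rate, Wang and Zhao expressed the general solution of the resulting investment problem through modified Bessel functions. In this work, we give a short proof of their theorem, with decisions understood to be deterministic and continuously differentiable. We compare a decision with the function of the claimed form that has the same initial and terminal values. One identity then gives necessity, sufficiency and uniqueness, for fixed and free endpoints alike. The proof needs no second variation, no fundamental lemma of the calculus of variations, and no regularity or uniqueness theorem for differential equations. We also prove that the optimal decision exists. Finally, we show that the theorem does not extend to adapted decisions with an expected penalty if the risk aversion coefficients differ and the excess return rate is nonzero.
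\end{abstract}

\section{Introduction}
Retail investors often follow the trades of experts. To describe this behavior quantitatively, one can add to the investor's expected utility a penalty for departing from the expert, and ask how the optimal decision changes.

Merton solved the continuous-time investment problem without such a penalty \cite{merton}. Wang and Zhao penalized the distance between two investors' holdings in \cite{herd}. They used the normality of the terminal wealth to obtain a deterministic objective, and solved the problem by computing its first and second variations. In \cite{source}, they penalized the distance between the rates at which the holdings change, and named this behavior \textit{decision-changing imitation}. Their main theorem \cite[Theorem 1]{source}, also obtained by the variational method, gives the general solution in terms of modified Bessel functions. In a related direction, Bank, Soner and Vo{\ss} solved a tracking problem with a quadratic cost on the trading rate by convex analysis \cite{bank}.

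However, once the objective contains a derivative, a complete variational proof has several more stages. One must pass from the first variation to a second-order differential equation, although the decisions are only assumed to have one derivative. One must then find all solutions of that equation, and finally show that a stationary decision is a maximizer.

In this work, we replace these stages by one comparison. The claimed solution has two free parameters, so it can be fitted to any decision at the two ends of the investment period. If the decision differs from its fit, moving it slightly toward the fit improves the objective. The converse follows from the same identity and $\ee^x\geqslant1+x$.

The theorem and its formula are due to \cite{source}, and the reduction to a deterministic objective follows \cite{herd}. The tools are classical. Comparing a function with a solution that has the same boundary values is the idea of Dirichlet's principle \cite[Sec.~2.2.5]{evans}. Testing a difference against itself is the device behind the du Bois-Reymond lemma \cite[Ch.~1]{gelfand}. Tangent inequalities are a standard source of sufficient conditions in control \cite{mangasarian}. Our contribution is to combine them into a short proof for this problem. The proofs of \cite{source} are in a separate supplementary file, which we have not seen, and we know of no other proof. Our comparison is therefore with the variational method as it is described in \cite{source} and written out in \cite{herd}.

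Section \ref{sec:problem} states the problem. Section \ref{sec:solution} proves the general solution and then treats its constants. Section \ref{sec:adapted} explains why the decisions must be read as deterministic, and Section \ref{sec:conclusion} concludes. The Appendix proves the two complementary results, neither of which is used in the main proof.

\section{Problem Formulation}
\label{sec:problem}
We use the model of \cite{source}. A retail investor $A_1$ and a leading expert $A_2$ trade during $\mathcal{T}:=[0,T]$, where $T>0$. The risk-free asset has interest rate $r>0$. The risky asset has excess return rate $v\in\mathbf{R}$ and volatility $\sigma>0$. If $A_i$ holds the amount $P_i(t)$ of the risky asset, the wealth satisfies
\begin{equation}
\dif X_i(t)=[rX_i(t)+vP_i(t)]\dif t+\sigma P_i(t)\dif W(t),
\label{eq:sde}
\end{equation}
with $X_i(0)=x_i$, where $W$ is a standard Brownian motion. The utility of $A_i$ is $\phi_i(x):=-\ee^{-\alpha_ix}/\alpha_i$, with risk aversion coefficient $\alpha_i>0$.

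\subsection{Decision of the Leading Expert}
Put $w(t):=\ee^{r(T-t)}$. The \textit{rational decision} of $A_i$ is Merton's solution
\begin{equation}
\bar{P}_i(t):=\frac{v}{\alpha_i\sigma^2w(t)},\quad t\in\mathcal{T}.
\label{eq:rational}
\end{equation}
The expert is assumed to use $\bar{P}_2$. Note that $\ddot{\bar{P}}_i=r^2\bar{P}_i$.

\subsection{Optimal Investment Problem for the Retail Investor}
We write $P$ for $P_1$. Its \textit{integral disparity} from the expert's decision is
\begin{equation}
D(P):=\frac12\int_0^T(\dot{P}-\dot{\bar{P}}_2)^2\dif t.
\label{eq:D}
\end{equation}
Each of $P(0)$ and $P(T)$ is either fixed at a given value or left free. The admissible set $\mathcal{U}$ consists of the deterministic functions in $\mathcal{C}^1(\mathcal{T})$ that take the fixed values. A \textit{variation} is a function $h\in\mathcal{C}^1(\mathcal{T})$ that vanishes at the fixed endpoints; it is denoted by $\delta P_1^*$ in \cite{source}. Given an imitation coefficient $\theta>0$, the retail investor solves
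\begin{equation*}
\text{\textbf{Problem 1.}}\quad\sup_{P\in\mathcal{U}}J(P),\quad J(P):=\mathbb{E}\phi_1(X_1(T))-\theta D(P).
\end{equation*}
This is Problem 2 of \cite{source}. That decisions are deterministic is implicit there, since the disparity enters the objective without an expectation. We return to this point in Section \ref{sec:adapted}.

By \eqref{eq:sde}, the terminal wealth is the normal random variable
\begin{equation}
X_1(T)=x_1\ee^{rT}+\int_0^TwP\,(v\,\dif t+\sigma\,\dif W).
\label{eq:wealth}
\end{equation}
Hence $J(P)=-\ee^{F(P)}/\alpha_1-\theta D(P)$, where
\begin{align}
F(P):=\ &-\alpha_1x_1\ee^{rT}-\alpha_1v\int_0^TwP\,\dif t\notag\\
&+\frac{\alpha_1^2\sigma^2}{2}\int_0^Tw^2P^2\dif t.
\label{eq:F}
\end{align}

\section{Solution to the Optimal Investment Problem}
\label{sec:solution}
In this section, we first prove the general solution. We then show that its constants exist, and compare the proof with the variational method.

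We use three standard facts about the modified Bessel functions $\BI$ and $\BK$ on $(0,\infty)$ \cite[Secs.~10.25, 10.28, 10.37]{dlmf}:
\begin{itemize}
\item both solve Bessel's equation $(xu')'=xu$;
\item they obey the Wronskian identity $x(\BI'\BK-\BI\BK')=1$;
\item both are positive, $\BI$ is strictly increasing, and $\BK$ is strictly decreasing.
\end{itemize}

\subsection{General Solution}
For $\eta>0$, define
\begin{gather}
\zeta:=\frac{\sigma\ee^{rT}}{r}\sqrt{\frac{\eta\alpha_1}{\theta}},\quad
f(y):=\frac{\zeta v\ee^{-rT}}{\alpha_2\sigma^2y^2}-\frac{\eta v\ee^{rT}}{\zeta r^2\theta},
\label{eq:zeta}\\
\mathfrak{I}(x):=\int_1^x\BI f\,\dif y,\quad
\mathfrak{K}(x):=\int_1^x\BK f\,\dif y.
\end{gather}
With $z:=\zeta\ee^{-rt}$, a \textit{candidate} for $\eta$ is a function
\begin{equation}
Q(t)=[\gamma_1+\mathfrak{K}(z)]\BI(z)+[\gamma_2-\mathfrak{I}(z)]\BK(z)
\label{eq:candidate}
\end{equation}
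on $\mathcal{T}$, where $\gamma_1,\gamma_2\in\mathbf{R}$. The following is \cite[Theorem 1]{source}, with uniqueness added.

\begin{theorem}\label{th:main}
A deterministic decision $P\in\mathcal{U}$ solves Problem 1 if and only if it has the form \eqref{eq:candidate} with $\eta=\ee^{F(P)}$ and satisfies
\begin{equation}
[\dot{P}(0)-\dot{\bar{P}}_2(0)]h(0)=[\dot{P}(T)-\dot{\bar{P}}_2(T)]h(T)
\label{eq:boundary}
\end{equation}
for every variation $h$. There is at most one such decision.
\end{theorem}

\begin{proof}
For $\eta>0$, put $q:=r^2z^2=\eta\alpha_1\sigma^2w^2/\theta>0$, so that $q\bar{P}_1=\eta vw/\theta$. Let
\begin{equation*}
\langle g,h\rangle:=\int_0^T(\dot{g}\dot{h}+qgh)\dif t,\qquad\|h\|^2:=\langle h,h\rangle.
\end{equation*}

\textit{Step 1: Differentiating a candidate.} Write \eqref{eq:candidate} as $Q=u(z)$ with $u=a\BI+b\BK$, where $a'=\BK f$ and $b'=-\BI f$. Then $u'=a\BI'+b\BK'$. Bessel's equation and the Wronskian identity give $(zu')'=zu+f$. Thus $\ddot{Q}=r^2z(zu')'=qQ+r^2zf(z)$. Since $r^2zf(z)=r^2\bar{P}_2-\eta vw/\theta$ by \eqref{eq:zeta},
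\begin{equation}
\ddot{Q}-\ddot{\bar{P}}_2=q(Q-\bar{P}_1).
\label{eq:ode}
\end{equation}

\textit{Step 2: The identity.} Let $L_\eta:=\eta F/\alpha_1+\theta D$. For $P,h\in\mathcal{C}^1(\mathcal{T})$ and any candidate $Q$,
\begin{align}
&\theta^{-1}[L_\eta(P+h)-L_\eta(P)]\notag\\
&\quad=\int_0^T\big[(\dot{P}-\dot{\bar{P}}_2)\dot{h}+q(P-\bar{P}_1)h\big]\dif t+\tfrac12\|h\|^2\notag\\
&\quad=B_Q(h)+\langle P-Q,h\rangle+\tfrac12\|h\|^2,
\label{eq:square}
\end{align}
where $B_Q(h):=[(\dot{Q}-\dot{\bar{P}}_2)h]_0^T$. The first equality expands the squares in \eqref{eq:D} and \eqref{eq:F}. The second holds because, with $Q$ in place of $P$, the integrand is the derivative of $(\dot{Q}-\dot{\bar{P}}_2)h$ by \eqref{eq:ode}.

Now take $\eta=\ee^{F(P)}$ and set $\Delta:=F(P+h)-F(P)$. Since $\ee^{F(P+h)}-\ee^{F(P)}=\eta(\ee^\Delta-1)$, we obtain
\begin{align}
J(P)-J(P+h)=\ &\theta\big[B_Q(h)+\langle P-Q,h\rangle\big]\notag\\
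&+\frac{\theta}{2}\|h\|^2+\frac{\eta}{\alpha_1}(\ee^\Delta-1-\Delta).
\label{eq:key}
\end{align}

\textit{Step 3: Sufficiency.} Suppose that $P$ is a candidate and satisfies \eqref{eq:boundary}, that is, $B_P(h)=0$ for all variations $h$. Take $Q=P$ in \eqref{eq:key}. The bracket vanishes, and the second line is positive for $h\ne0$. So $P$ is the unique maximizer.

\textit{Step 4: Necessity.} Suppose that $P$ is a maximizer, and replace $h$ by $sh$ in \eqref{eq:key}. The left side is nonnegative for all real $s$, and the second line is $O(s^2)$ as $s\to0$. Therefore
\begin{equation}
B_Q(h)+\langle P-Q,h\rangle=0
\label{eq:linear}
\end{equation}
for every variation $h$ and every candidate $Q$. Choose $\gamma_1,\gamma_2$ so that $Q=P$ at $0$ and $T$. This is possible because the determinant of these two linear equations is
\begin{equation}
\BI(\zeta)\BK(\zeta\ee^{-rT})-\BI(\zeta\ee^{-rT})\BK(\zeta)>0.
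\label{eq:det}
\end{equation}
Then $h=P-Q$ is a variation with $B_Q(h)=0$, and \eqref{eq:linear} gives $\|P-Q\|^2=0$. Thus $P=Q$, and \eqref{eq:linear} reduces to \eqref{eq:boundary}.
\end{proof}

\subsection{Boundary Conditions and Integral Constants}
A variation takes arbitrary values at the free endpoints. So \eqref{eq:boundary} says exactly that $\dot{P}=\dot{\bar{P}}_2$ at each free endpoint. Together with the fixed values, this gives two \textit{boundary conditions} in each of the four cases listed in \cite{source}. Imposing the derivative conditions as constraints, as in Problem 4 of \cite{source}, leaves the maximizer unchanged, since it already satisfies them.

Theorem \ref{th:main}, like the original statement, defines $\eta$ through the unknown decision. The next result shows that this implicit equation can always be solved.

\begin{theorem}\label{th:exist}
In Problem 1, for each $\eta>0$, exactly one candidate $Q_\eta$ satisfies the boundary conditions. The function $\Psi(\eta):=\ln\eta-F(Q_\eta)$ is continuous and strictly increasing. It has a zero $\eta^*\in[\eta_-,\eta_+]$, where
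\begin{equation*}
\eta_-:=\exp\Big\{-\alpha_1x_1\ee^{rT}-\frac{v^2T}{2\sigma^2}\Big\},\quad
\eta_+:=\ee^{F(Q_{\eta_-})}.
\end{equation*}
The decision $P^*:=Q_{\eta^*}$ is the solution of Problem 1.
\end{theorem}

The interval is the analogue of the one used for the herd problem in \cite[Theorem 2]{herd}. Bisection on it converges to $\eta^*$ for all parameters allowed in Section \ref{sec:problem}, whereas the iteration in \cite{source} requires suitable initial values.

\subsection{Summary}
The proof of Theorem \ref{th:main} shares with the variational method the Gaussian formula \eqref{eq:F}, one integration by parts, and the vanishing of a linear term at a maximum. It starts from the formula of \cite{source}, and Step 1 is Lagrange's variation of constants used as a check. Three stages disappear.
\begin{itemize}
\item No differential equation is derived for the unknown maximizer. Only the explicit function \eqref{eq:candidate} is differentiated twice, so neither the fundamental lemma nor a passage from $\mathcal{C}^1$ to $\mathcal{C}^2$ is needed.
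\item We do not need to know that \eqref{eq:candidate} exhausts the solutions of \eqref{eq:ode}. The single variation $P-Q$ identifies the maximizer.
\item No second variation or Jacobi condition is examined. Global optimality and uniqueness are read from the sign of the second line of \eqref{eq:key}.
\end{itemize}

\section{Adapted Decisions}
\label{sec:adapted}
In this section, we consider the other natural reading of the problem. The decision is a process adapted to the filtration of $W$, with $\mathcal{C}^1$ paths and the same fixed endpoint values. The objective is
\begin{equation*}
\tilde{J}(P):=\mathbb{E}\phi_1(X_1(T))-\theta\,\mathbb{E}D(P).
\end{equation*}

\begin{theorem}\label{th:adapted}
If $v\ne0$ and $\alpha_1\ne\alpha_2$, there is a bounded adapted decision $P$ with smooth paths, equal to $P^*$ near $0$ and $T$, such that $\tilde{J}(P)>J(P^*)$.
\end{theorem}

Theorem \ref{th:adapted} shows that the general solution of \cite{source} is false under this reading, so the restriction to deterministic decisions cannot be removed. In the liquidation problem of \cite{schied}, where trading costs are deducted from wealth inside the exponential utility, deterministic strategies remain optimal among adapted ones. Here the penalty lies outside the utility, so past gains and losses change the balance between the two terms.

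\section{Conclusion}
\label{sec:conclusion}
We have given a short proof of Wang and Zhao's general solution for investment under decision-changing imitation, with exponential utility, a positive interest rate and deterministic $\mathcal{C}^1$ decisions. Fitting the claimed formula to a decision at both endpoints reduces the theorem to the identity \eqref{eq:key}. The same computation leads to the existence of the optimal decision. When $v\ne0$ and $\alpha_1\ne\alpha_2$, adapted decisions do strictly better, and we have not solved that larger problem.

\appendices
\section{Proof of Theorem \ref{th:exist}}
The boundary conditions are two linear equations for $(\gamma_1,\gamma_2)$. A solution $(c_1,c_2)$ of the homogeneous system gives a function $g=c_1\BI(z)+c_2\BK(z)$ with $\ddot{g}=qg$, and with $g\dot{g}=0$ at both endpoints. Then $\|g\|^2=[g\dot{g}]_0^T=0$, so $c_1=c_2=0$ by \eqref{eq:det}. Hence $Q_\eta$ exists and is unique. By Cramer's rule, $Q_\eta(t)$ is continuous in $(\eta,t)$, so $\Psi$ is continuous.

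Taking $P=Q=Q_\eta$ in \eqref{eq:square} shows that $Q_\eta$ minimizes $L_\eta$ on $\mathcal{U}$. Adding $L_\eta(Q_\eta)\leqslant L_\eta(Q_\mu)$ and $L_\mu(Q_\mu)\leqslant L_\mu(Q_\eta)$ gives
\begin{equation*}
(\eta-\mu)[F(Q_\eta)-F(Q_\mu)]\leqslant0,\qquad\eta,\mu>0.
\end{equation*}
So $F(Q_\eta)$ is nonincreasing in $\eta$, and $\Psi$ is strictly increasing. Completing the square in \eqref{eq:F} gives
\begin{equation*}
F(P)=\ln\eta_-+\frac{\alpha_1^2\sigma^2}{2}\int_0^Tw^2(P-\bar{P}_1)^2\dif t\geqslant\ln\eta_-.
\end{equation*}
Thus $\Psi(\eta_-)\leqslant0$ and $\eta_+\geqslant\eta_-$. It follows that $\Psi(\eta_+)=F(Q_{\eta_-})-F(Q_{\eta_+})\geqslant0$. The intermediate value theorem gives $\eta^*$, and Theorem \ref{th:main} applies to $Q_{\eta^*}$. \qed

\section{Proof of Theorem \ref{th:adapted}}
Take $\eta=\eta^*$, so that $P^*$ satisfies \eqref{eq:ode}. If $P^*=\bar{P}_1$ on an interval, then \eqref{eq:ode} gives $\bar{P}_1=\bar{P}_2$ there, contrary to the assumptions. So there is a smooth $h$ with compact support in $(T/2,T)$ such that
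\begin{equation*}
c:=\int_0^Tq(P^*-\bar{P}_1)h\,\dif t<0.
\end{equation*}
If $P^*=0$ on an interval, then \eqref{eq:ode} gives $q=r^2\alpha_1/\alpha_2$ there, whereas $q$ is strictly decreasing. Hence, with $k:=\alpha_1\sigma wP^*$, the random variable
\begin{equation*}
M:=\exp\Big\{-\int_0^{T/2}k\,\dif W-\frac12\int_0^{T/2}k^2\dif t\Big\}
\end{equation*}
has mean one and is not constant. Let $G:=\{M>1\}$, $p:=\mathbb{P}(G)$ and $p':=\mathbb{E}[M\mathbf{1}_G]$. Then $p'>p$.

The decision $P_s:=P^*+s\mathbf{1}_Gh$ is adapted, because $G$ is known at time $T/2$ and $h$ vanishes until then. It is bounded, has smooth paths, and equals $P^*$ near both endpoints. Its terminal wealth is that of $P^*+sh$ on $G$ and that of $P^*$ elsewhere.

Let $R$ be either of these two deterministic decisions. By \eqref{eq:wealth}, its terminal wealth satisfies $\ee^{-\alpha_1X_1(T)}=\ee^{F(R)}MN_R$, where $N_R$ has mean one and depends only on the increments of $W$ after $T/2$. By independence,
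\begin{align*}
\tilde{J}(P_s)-J(P^*)=\ &-\frac{p'}{\alpha_1}\big[\ee^{F(P^*+sh)}-\ee^{F(P^*)}\big]\\
&-\theta p\big[D(P^*+sh)-D(P^*)\big].
\end{align*}
By \eqref{eq:F}, the first bracket is $\alpha_1\theta cs+O(s^2)$. By \eqref{eq:ode} and integration by parts, the second is $-cs+O(s^2)$. Therefore
\begin{equation*}
\tilde{J}(P_s)-J(P^*)=(p-p')\theta cs+O(s^2),
\end{equation*}
which is positive for small $s>0$. \qed

\end{document}
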